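# Unbiased Collapse: Which Softmax Models Learn from Their Own Verified Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generative model that is retrained, round after round, on those of its own samples that pass a verifier. Existing guarantees that this loop learns an arbitrary verifier assume either a free parameter for every output or independent coordinates. We determine exactly which log-linear softmax models succeed when each new model is a posterior sample. If the feature vectors have equal length, every verifier is learned with polynomial batch size in polynomially many rounds. The same holds for tabular autoregressive models. A general feature map succeeds if and only if every set of its vectors lies on a nontrivial convex quadric. Otherwise some verifier traps the loop for a time exponential in the batch size. The proof uses a property of models analogous to probability ratio preservation, a design principle for partial label losses.

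**Keywords:** self-training, disjunctive supervision, iterated learning, model collapse

## 1. Introduction

*Self-training with a verifier* alternates three steps: sample from the current model, discard what the verifier rejects, and fit a new model to the rest. Versions of this loop appear as rejection-sampling fine-tuning (Zelikman et al., 2022), the cross-entropy method (Rubinstein, 1999) and iterated learning with a filter (Ren et al., 2024). It is an instance of *disjunctive supervision*, since any accepted output is as good as any other.

The basic question is whether the acceptance probability tends to one. This probability is not concave in the parameters. Moreover, retraining on finite samples makes a model collapse onto few outputs, which may help or hurt.

**Example 1 (Collapse can help).** Let the output be a string of independent fair bits, and accept the strings of even parity. With infinite data, the accepted strings have the same marginals as the model, so nothing moves. Progress has to start from sampling noise.

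Livnat et al. (2014) proved that noise suffices for every Boolean verifier, provided the bits are independent and rejected samples are only slightly down-weighted. They conjectured the same for outright rejection. Once the model has dependencies, success is delicate.

**Example 2 (A hexagon).** Place six feature vectors in the plane at angles $k\pi/3$, and start a linear softmax model at the uniform distribution. Those with odd $k$ have length $1$ and are rejected. Those with even $k$ have length $r$ and are accepted. For $r\in(1/2,1]$, the model can concentrate on any single output. We will see that for $r=1$, self-training with large batch size $N$ succeeds in $\mathrm{poly}(N)$ rounds. For $r=0.99$ it needs $e^{\Omega(N)}$ rounds.

We therefore ask: **for which models does self-training learn every verifier?**

Our answer parallels an idea of Zombori et al. (2023). They showed that likelihood training under disjunctive supervision has a winner-take-all bias. They then required updates to preserve probability ratios, wrote this requirement as a differential equation, and solved it for the loss. We impose ratio preservation *in expectation* and solve for the model. The solutions are the models in which a winner can be chosen without bias, and this is the property that self-training needs.

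**Contributions.**

- We introduce the mean-PRP property and solve its defining equation for log-linear models (Theorem 7).
- We prove global convergence in polynomially many rounds (Theorem 8). This covers normalized features over any base distribution, Markov random fields on any graph, and tabular autoregressive models (Corollary 9).
- We classify all finite feature maps by a polynomial versus exponential dichotomy (Theorem 10).
- We show that a filter which flattens the ratios of accepted outputs can destroy convergence (Proposition 11).

The positive results concern retraining by posterior sampling, as in Bayesian iterated learning. The negative results also hold for maximum likelihood retraining, for which we do not prove the positive ones.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 lists what remains open. All proofs are in the appendices.

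## 2. Related work

**Self-training.** With a free parameter for every output and exact expectations, reward-weighted retraining converges globally (Štrupl et al., 2022; Ferbach et al., 2024; Wang et al., 2026). Collapse under unfiltered retraining is studied by Shumailov et al. (2024). Our models may have exponentially more outputs than parameters, and every round uses a finite batch.

**Independent coordinates.** Livnat et al. (2014) is the closest work in spirit. For $n$ independent bits, population size $N$ and a selective advantage $\epsilon<1/n$, they obtain convergence in $O(\epsilon n^8N^4/(1-n\epsilon))$ rounds. Costa et al. (2007) analyze the cross-entropy method, also for independent bits. We allow outright rejection and dependent coordinates. Our retraining step differs from that of Livnat et al., so we do not claim their conjecture in its literal form.

**Log-linear landscapes.** Global guarantees for log-linear policy gradient relate the reward to the features, through linearity (Caramanis et al., 2023) or order preservation (Mei et al., 2023). We need only that accepted and rejected outputs have different features. Malagò et al. (2011) study critical points of expected rewards over exponential families on binary strings. Demeter et al. (2020) show that features inside the convex hull limit what a softmax can express. Example 2 is a different obstruction, because every output there is expressible.

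**Borrowed tools.** Iterated posterior sampling is a Gibbs sampler (Tanner and Wong, 1987; Griffiths and Kalish, 2007). Replicating the missing data raises the likelihood to a power (Doucet et al., 2002), and Watkins and Buttkewitz (2014) model selection by a Gibbs sampler. Our entropy bookkeeping follows Yu (2008). Fisher information as a measure of stationarity is taken from Balasubramanian et al. (2022). For normalized features, the diffusion in Section 4.1 is the stochastic localization of Eldan (2013). Our additions are identity (4), which turns stationarity into global success, and the resulting classification.

## 3. Preliminaries and Problem Statement

A *model* is a family of distributions $p_\theta$, $\theta\in\mathbb R^d$, on a finite set $\Omega$, all with the same support. On this support we assume that $\log p_\theta(x)$ is $C^2$ in $\theta$, has bounded Hessian, and satisfies $\|\nabla\log p_\theta(x)\|\le G$ for some $G\ge1$. Outputs outside the support are ignored.

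A *verifier* is a set $A\subseteq\Omega$. We write
$$F(\theta)=p_\theta(A),\qquad g=\nabla\log F,\qquad \nu_\theta=p_\theta(\cdot\mid A),\qquad \rho=F(0)>0 .$$
For a batch $X=(x^1,\dots,x^N)$, the symbols $p_\theta(X)$ and $\nu_\theta(X)$ denote products over the batch. Logarithms are natural.

**Definition 3 (Self-training).** Fix $N\ge2$ and $\sigma\ge1$, and let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$. Start at $\theta_0=0$. In round $t=1,2,\dots$:

1. Sample from $p_{\theta_{t-1}}$ until $N$ outputs are accepted, and call this batch $X_t$.
2. Draw $\theta_t$ from the density proportional to $\gamma(\theta)\,p_\theta(X_t)$.

Step 2 is training at temperature one on the log loss with weight decay. We want $F(\theta_t)$ to approach $1$. We also want it never to become small, because step 1 costs $N/F(\theta_{t-1})$ samples on average. As in Livnat et al. (2014), the question concerns these dynamics. Merely finding one accepted output takes $1/\rho$ samples on average.

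**Log-linear models.** Given a base distribution $p_0$ and features $\phi:\Omega\to\mathbb R^d$ with $\|\phi\|\le1$, let
$$p_\theta(x)\propto p_0(x)\,e^{\theta\cdot\phi(x)} .$$
Let $m,\Sigma$ be the mean and covariance of $\phi$ under $p_\theta$, and $m_A,\Sigma_A$ those under $\nu_\theta$. Then
$$\nabla\log p_\theta=\phi-m,\qquad \nabla m=\Sigma,\qquad g=m_A-m,\qquad \nabla g=\Sigma_A-\Sigma, \tag{1}$$
so we can take $G=2$. The features are *normalized* if $\|\phi(x)\|=1$ for all $x$.

**Tabular autoregressive models.** Here an output is a sequence of $n$ tokens. Token $i$ is drawn from row $s=(i,c_i(x_1,\dots,x_{i-1}))$ of a table with $R$ rows, where the context functions $c_i$ are arbitrary and fixed. Row $s$ is the distribution $\pi_s(a)\propto\pi^0_s(a)e^{\theta_{s,a}}$, with $\pi_s^0>0$. Bayesian networks and position-dependent $k$-gram models have this form.

## 4. Unbiased collapse and the success of self-training

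### 4.1 Preserving Probability Ratios in Expectation

Zombori et al. (2023) call an update *probability ratio preserving* (PRP) if it leaves the ratios of the allowed outputs unchanged. The filter of Definition 3 is such an update. For every accepted batch,
$$p_\theta(X)=F(\theta)^N\,\nu_\theta(X), \tag{2}$$
and the factor does not depend on $X$.

A model that collapses cannot preserve ratios along each trajectory. It may still do so on average.

**Postulate 4 (Unbiased collapse).** The parameters should admit a random motion that preserves the ratios of the expected output probabilities.

Probabilities sum to one, so this means that each of them is a martingale. For the motion $d\theta=b(\theta)\,dt+dW$, with $W$ a Brownian motion, Itô's formula leads to the following definition. Here $\Delta$ is the Laplacian in $\theta$.

**Definition 5 (mean-PRP property).** A model has the *mean-PRP property* if there is a bounded $C^1$ vector field $b$ with bounded derivative such that
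$$\Delta p_\theta(x)+2\,b(\theta)\cdot\nabla p_\theta(x)=0\qquad\text{for all }x,\theta. \tag{3}$$

Self-training does not run this motion. We use only equation (3).

For log-linear models we can solve the equation completely, even when the noise has an arbitrary covariance $M$.

**Definition 6 (Inscribed sets).** A set $S\subseteq\Omega$ is *inscribed* if there is a matrix $M\succeq0$ such that, on $S$, the function $\phi^\top M\phi$ is an affine function of $\phi$ and $M\phi$ is not constant.

Geometrically, $\phi(S)$ lies on a convex quadric, such as an ellipsoid, a paraboloid or a pair of parallel hyperplanes, and the quadratic part is nontrivial on the affine hull of $\phi(S)$.

**Theorem 7.** *Consider a log-linear model with support $S$, a parameter $\theta$ and a matrix $M\succeq0$. There is a vector $b$ with*
$$\operatorname{tr}\big(M\nabla^2p_\theta(x)\big)+2\,b\cdot\nabla p_\theta(x)=0\quad\text{for all }x\in S$$
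*if and only if $\phi^\top M\phi$ is affine in $\phi$ on $S$. Moreover, $M\nabla p_\theta(x)\neq0$ for some $x$ if and only if $M\phi$ is not constant on $S$. In particular, normalized features give the mean-PRP property, with $b=m$.*

So a support is inscribed exactly when it admits unbiased noise that actually moves the probabilities.

### 4.2 Convergence under the Mean-PRP Property

In our examples, $\operatorname{div}b$ measures how far the model is from collapse. The constant $\kappa$ below expresses that a collapsed model is almost always accepted or almost always rejected.

**Theorem 8 (Global convergence).** *Suppose that a model has the mean-PRP property, with $\|b\|\le B$ and $\operatorname{div}b\ge\kappa F(1-F)$, where $B\ge1\ge\kappa>0$. For $\eta\in(0,1)$, put*
$$K=\frac{GB}{\eta\rho\kappa},\qquad \ell=\log\frac2\rho .$$
*There is an absolute constant $C$ such that the following holds for every $N\ge Cd\log(2dK)$. The range $27K\sqrt{N\ell}\le\sigma\le2^{N/(4d)}$ is nonempty, and for every $\sigma$ in it:*

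1. *$\Pr[F(\theta_t)\le\rho/2]\le2^{-N/2}$ for every $t$.*
2. *$\frac1T\sum_{t=1}^T\mathbb E[1-F(\theta_t)]\le\eta$ for every $T\ge288K^2N^2\ell$.*
3. *$\mathbb E[1-F(\theta_t)]\le\eta$ whenever $\sqrt t/\log(et)\ge1440K^2N^{5/2}\ell^{3/2}$.*

Thus a batch of size $\tilde O(d)$ suffices. The average rejection rate is at most $\eta$ after $\tilde O(d^2K^2)$ rounds, and the expected rejection rate of every iterate is at most $\eta$ after $\tilde O(d^5K^4)$ rounds. The number of outputs does not appear.

*Proof sketch.* By (2), self-training is a Gibbs sampler for the density proportional to $\gamma F^N$. This density can have many modes, and we do not show that the chain mixes. We show only that it becomes locally stationary: $\mathbb E[\operatorname{div}v+Nv\cdot g]$ is small for every vector field $v$ of moderate norm. Equation (3) supplies a field for which the integrand is a sum of nonnegative terms:
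$$v=b+\tfrac N2\,g\quad\Longrightarrow\quad \operatorname{div}v+N\,v\cdot g=\operatorname{div}b+\tfrac{N(N-1)}2\|g\|^2 . \tag{4}$$
Hence $\operatorname{div}b$ is small and the model has collapsed. The factor $F^N$ prevents collapse onto rejected outputs. See Appendices A and B. ∎

**Corollary 9.** *Theorem 8 applies to:*

1. *every log-linear model with normalized features, with $G=2$, $B=1$ and*
$$\kappa=\min\Big\{1,\ \min_{x\in A,\,y\notin A}\|\phi(x)-\phi(y)\|^2\Big\},$$
*provided that this number is positive;*
2. *every tabular autoregressive model and every verifier, with $G=\sqrt{2n}$, $B=\sqrt R$ and $\kappa=1$.*

Binary features, coded as $\pm1/\sqrt d$, are normalized. If they distinguish the outputs, then $\kappa\ge\min\{1,4/d\}$ for every verifier. This covers Example 1 and discrete Markov random fields on arbitrary graphs.

### 4.3 Classifying All Feature Maps

Normalization is one way to be inscribed. In general the collapse may proceed in stages, with a different quadric at each stage. This is the only further possibility.

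**Theorem 10 (Dichotomy).** *Let $\phi:\Omega\to\mathbb R^d$ be injective, with $\|\phi\|\le1$.*

1. *Suppose that every $S\subseteq\Omega$ with $|S|\ge2$ is inscribed. For each $\rho_0>0$ there is $C=C(\phi,\rho_0)$ such that, for every base distribution and every verifier with $\rho\ge\rho_0$,*
$$\mathbb E[1-F(\theta_t)]\le C/N$$
*whenever $N\ge C$, $\ N^{d+2}\le\sigma\le2^{N/(4d)}$ and $t\ge N^{4d+10}$.*
2. *Otherwise there are a base distribution, a verifier with $\rho=1/2$, and constants $c,C>0$ such that*
$$\Pr\Big[\max_{s\le t}F(\theta_s)>1/2\Big]\le C\,t\,e^{-cN}$$
*for all $N$, all $t$ and all $\sigma\ge1$. The same bound holds for maximum likelihood retraining.*

The second case is typical, because $(d+1)(d+2)/2$ generic points lie on no quadric. If the features are the vertices of a polytope, then $\sup F=1$, so the failure is one of optimization alone. It also has a cheap repair: **appending the single feature $\sqrt{1-\|\phi(x)\|^2}$ brings any injective feature map under Corollary 9.** The enlarged model contains the original one and starts from the same base distribution.

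**Example 2 (continued).** For $r=1$, Corollary 9 applies with $\kappa=1$. For $r<1$, at $\theta=0$ we have $m=m_A=0$ and
$$\Sigma_A=\tfrac{r^2}2I\prec\tfrac{1+r^2}4I=\Sigma .$$
By Lemma 14 below, the process stays near $0$ for $e^{\Omega(N)}$ rounds.

### 4.4 Distorting the Ratios in the Filter

One might try to encourage diversity by flattening the accepted distribution. The $\beta$-meritocratic weights of Guu et al. (2017) do so by replacing $\nu_\theta$ with the distribution proportional to $\mathbf 1_A\,p_\theta^{\beta}$. Any such flattening invalidates the guarantee.

**Proposition 11.** *For every $\beta\in[0,1)$ there are a model of independent bits with normalized features, a verifier, and constants $c,C>0$ with the following property. If batches are drawn from the $\beta$-meritocratic distribution, then*
$$\Pr\Big[\max_{s\le t}F(\theta_s)>2/3\Big]\le C\,t\,e^{-cN}$$
*for all $N$, all $t$ and all $\sigma\ge1$. The same bound holds for maximum likelihood retraining.*

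## 5. Conclusion

Bayesian self-training of a log-linear model learns every verifier, from every base distribution, exactly when the features permit an unbiased collapse. Three issues remain.

**Maximum likelihood retraining.** Our upper bounds use the reversibility of posterior sampling. We do not know whether Corollary 9 holds in full for maximum likelihood retraining.

**Many prompts.** We treat one verifier at a time. Some restriction is needed when prompts share parameters. Take a model of independent bits, with one prompt for each clause of a satisfiable 3-CNF formula. Every prompt starts with acceptance $7/8$, but making the rejection probabilities sum to at most $1/2$ solves the formula.

**Rates.** We have not optimized the exponents. In particular, the exponent in Theorem 10(1) grows with $d$, and this may be an artifact of the proof.

## Appendix A. Local Stationarity of Self-Training

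This appendix applies to every model of Section 3. Put
$$L=d\log\big(6NG\sigma\sqrt d\,\big),\qquad D=N\log(1/\rho)+L,\qquad \zeta=e^L2^{-N}.$$
Note that $D\ge d\log12>2d$.

Let $P(X)=\int\gamma(\theta)p_\theta(X)\,d\theta$. This has total mass at most $1$ on $A^N$. Let $r_t$ be the law of $X_t$ and $q_t$ the density of $\theta_t$, and define, for $t\ge1$,
$$u_t=\frac{r_t}{P}\quad\text{on }A^N,\qquad w_t=\frac{q_t}{\gamma F^N}\quad\text{on }\mathbb R^d .$$
Definition 3 and (2) give
$$w_t(\theta)=\sum_{X\in A^N}u_t(X)\,\nu_\theta(X),\qquad u_{t+1}(X)=\int w_t(\theta)\,\frac{\gamma(\theta)p_\theta(X)}{P(X)}\,d\theta. \tag{5}$$
Both right-hand sides are averages.

**Lemma 12.** *For all $t\ge1$, we have $u_t,w_t\le e^D$ and $\Pr[F(\theta_t)\le\rho/2]\le\zeta$.*

*Proof.* On the cube $\|\theta\|_\infty\le1/(NG\sqrt d)$ we have $\|\theta\|\le1/(NG)$. There $p_\theta(X)\ge e^{-1}p_0(X)$ and $\gamma(\theta)\ge e^{-1/2}(2\pi\sigma^2)^{-d/2}$. Integrating over the cube,
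$$P(X)\ge e^{-3/2}\Big(\frac{\sqrt{2/\pi}}{NG\sigma\sqrt d}\Big)^dp_0(X)\ge e^{-L}p_0(X),$$
since $e^{3/2}\sqrt{\pi/2}<6$. Hence $u_1=\rho^{-N}p_0/P\le e^D$, and (5) propagates this bound. Finally,
$$\Pr[F(\theta_t)\le\rho/2]=\int_{F\le\rho/2}\gamma F^Nw_t\le e^D(\rho/2)^N=\zeta.\qquad∎$$

**Lemma 13.** *There are numbers $k_t\ge0$ with*
$$\sum_{t\ge1}k_t\le D,\qquad k_t\le\frac{5D^{3/2}\log(et)}{\sqrt t}, \tag{6}$$
*such that every bounded $C^1$ vector field $v$ with bounded derivative satisfies*
$$\big|\mathbb E[(\operatorname{div}v+Nv\cdot g)(\theta_t)]\big|\le\varepsilon_t\sqrt{\mathbb E\|v(\theta_t)\|^2},\qquad \varepsilon_t:=\frac{\sqrt{5D}}\sigma+G\sqrt{2Nk_t}. \tag{7}$$

*Proof.* We proceed in four steps.

**1. Entropy decreases.** Put $H_t=\mathbb E\log u_t(X_t)$ and $H_t'=\mathbb E\log w_t(\theta_t)$. Lemma 12 gives $H_1\le D$. Also $H_t\ge0$, because $P$ has mass at most $1$.

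Let $f(y)=y\log y$. Apply Jensen's inequality to the second equation of (5) and sum against $P$:
$$H_{t+1}=\sum_{X\in A^N}P(X)f(u_{t+1}(X))\le\int\gamma F^Nf(w_t)=H_t' .$$
The conditional law of $X_t$ given $\theta_t=\theta$ is $Q_\theta(X)=u_t(X)\nu_\theta(X)/w_t(\theta)$. Define
$$k_t=\mathbb E\,\mathrm{KL}\big(Q_{\theta_t}\,\big\|\,\nu_{\theta_t}^{\otimes N}\big)=H_t-H_t'\le H_t-H_{t+1}.$$
Telescoping proves the first half of (6).

**2. Every late decrement is small.** Let $\delta_t=\|r_t-r_{t+1}\|_1$. The number $k_t$ is the KL divergence between the laws of $(X_t,\theta_t)$ and $(X_{t+1},\theta_t)$. Pinsker's inequality therefore gives $\delta_t^2\le2k_t$. The batches form a time-homogeneous Markov chain, so $\delta_t$ is nonincreasing. It follows that $\delta_t\le\sqrt{2D/t}$.

For $0\le y\le e^D$ and $y'\ge0$,
$$f(y)-f(y')\le(1+D+\log t)\big(|y-y'|+2/t\big).$$
If $y\ge1/t$, this follows from $f(y)-f(y')\le f'(y)(y-y')$. If $y<1/t$, use $f(y)-f(1/t)\le(\log t)/t$ and then the same tangent bound at $1/t$.

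Take $y=u_t(X)$ and $y'=u_{t+1}(X)$, and sum against $P$. Since $D\ge2$,
$$k_t\le(1+D+\log t)(\delta_t+2/t)\le\tfrac32D\log(et)\cdot2\sqrt{2D/t}.$$
This proves the second half of (6).

**3. Two moment bounds.** Differentiating (5) gives
$$\nabla\log w_t(\theta)=\mathbb E_{X\sim Q_\theta}\nabla\log\nu_\theta(X).$$
Fix a unit vector $a$, and let $Y=a\cdot\nabla\log\nu_\theta(X)$. Under $\nu_\theta^{\otimes N}$, this is a sum of $N$ independent centered variables, each ranging in an interval of length $2G$. Hoeffding's lemma bounds its log moment generating function at $\lambda$ by $\lambda^2NG^2/2$. The variational formula for the KL divergence then gives, for all $\lambda>0$,
$$\lambda\,\mathbb E_{Q_\theta}Y\le\mathrm{KL}(Q_\theta\|\nu_\theta^{\otimes N})+\lambda^2NG^2/2 .$$
Optimizing over $\lambda$ and $a$, and averaging over $\theta_t$, we obtain
$$\mathbb E\|\nabla\log w_t(\theta_t)\|^2\le2NG^2k_t .$$

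Next, $q_t\le e^D\gamma$ and $\int\gamma\, e^{\|\theta\|^2/(4\sigma^2)}=2^{d/2}$. By Jensen's inequality,
$$\mathbb E\|\theta_t\|^2\le\sigma^2(4D+2d\log2)\le5\sigma^2D .$$

**4. Integration by parts.** The functions $v$, $\operatorname{div}v$, $g$ and $\nabla\log w_t$ are bounded, and $q_t\le e^D\gamma$. Hence $\int\operatorname{div}(q_tv)=0$. Since $\nabla\log q_t=-\theta/\sigma^2+Ng+\nabla\log w_t$, this says
$$\mathbb E[\operatorname{div}v+Nv\cdot g]=\mathbb E\big[v\cdot(\theta_t/\sigma^2-\nabla\log w_t)\big].$$
Cauchy–Schwarz and step 3 give (7). ∎

## Appendix B. Theorems on the Mean-PRP Property

*Proof of Theorem 7.* By (1), dividing the equation by $p_\theta(x)$ turns it into
$$(\phi-m)^\top M(\phi-m)-\operatorname{tr}(M\Sigma)+2b\cdot(\phi-m)=0\quad\text{on }S. \tag{8}$$
If (8) holds, then $\phi^\top M\phi$ is affine in $\phi$ on $S$.

Conversely, suppose that $\phi^\top M\phi=2a\cdot\phi+a_0$ on $S$. Taking expectations gives $\operatorname{tr}(M\Sigma)=2a\cdot m+a_0-m^\top Mm$. Substitution shows that $b=Mm-a$ solves (8).

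The vector $M\nabla p_\theta(x)=p_\theta(x)M(\phi(x)-m)$ vanishes on all of $S$ exactly when $M\phi$ is constant there. For normalized features, take $M=I$, $a=0$ and $a_0=1$. ∎

*Proof of Theorem 8.* Summing (3) over $A$ gives $\Delta F/F=-2b\cdot g$. Therefore $\operatorname{div}g=-2b\cdot g-\|g\|^2$. For $v=b+\frac N2g$,
$$\operatorname{div}v+Nv\cdot g=\operatorname{div}b-Nb\cdot g-\tfrac N2\|g\|^2+Nb\cdot g+\tfrac{N^2}2\|g\|^2,$$
which is (4). The assumptions of Section 3 make $g$ bounded with bounded derivative, so Lemma 13 applies to $v$.

Take expectations at $\theta_t$, and put $y=\frac N2\sqrt{\mathbb E\|g\|^2}$. Since $N(N-1)/2\ge N^2/4$, equations (4) and (7) yield
$$\mathbb E\operatorname{div}b+y^2\le\varepsilon_t(B+y),\qquad\text{hence}\qquad \mathbb E\operatorname{div}b\le B\varepsilon_t+\varepsilon_t^2/4 .$$
Where $F>\rho/2$, we have $1-F\le2\operatorname{div}b/(\rho\kappa)$. Also $\operatorname{div}b\ge0$ everywhere. With Lemma 12, this gives
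$$\mathbb E[1-F(\theta_t)]\le\zeta+\frac{4B\varepsilon_t}{\rho\kappa} \tag{9}$$
when $\varepsilon_t\le1$. When $\varepsilon_t>1$, inequality (9) is trivial.

It remains to insert the parameters. We have $G\le K$, $1/\eta\le K$ and $\ell\le\log(2K)$. For large enough $C$, the condition $N\ge Cd\log(2dK)$ therefore implies
$$27K\sqrt{N\ell}\le2^{N/(4d)},\qquad 6NG\sqrt d\le2^{N/(4d)},\qquad 2^{-N/2}\le\eta/3 .$$
So the range of $\sigma$ is nonempty. In that range $L\le\frac N2\log2$, whence $\zeta\le2^{-N/2}$ and $D\le N\ell$. Lemma 12 now gives claim 1.

As $12\sqrt5<27$, the term $\sqrt{5D}/\sigma$ contributes at most $\eta/3$ to (9). Thus
$$\mathbb E[1-F(\theta_t)]\le\frac{2\eta}3+4\eta K\sqrt{2Nk_t}.$$
The last term is at most $\eta/3$ if $k_t\le1/(288K^2N)$. Claim 3 follows from the second half of (6). Claim 2 follows from the first half, since $\frac1T\sum_{t\le T}\sqrt{k_t}\le\sqrt{D/T}$. ∎

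*Proof of Corollary 9.* For normalized features, $b=m$ has norm at most $1$. With $x,y$ drawn independently from $p_\theta$,
$$\operatorname{div}b=\operatorname{tr}\Sigma=\tfrac12\mathbb E\|\phi(x)-\phi(y)\|^2\ge\kappa F(1-F).$$

In a tabular autoregressive model, each row is a log-linear model with one-hot features. These are normalized, so Theorem 7 gives
$$\Delta_{\theta_s}\pi_s(a)+2\pi_s\cdot\nabla_{\theta_s}\pi_s(a)=0 .$$
The product $p_\theta(x)$ has at most one factor from row $s$, so it satisfies the same equation. Summing over rows gives (3) with $b=(\pi_s)_s$, and $\|b\|\le\sqrt R$. Each of the $n$ visited rows contributes at most $2$ to $\|\nabla\log p_\theta(x)\|^2$.

Let $x^*$ be the output obtained by always choosing a most likely token. Since $\|\pi_s\|^2\le\max_a\pi_s(a)$,
$$F(1-F)\le1-p_\theta(x^*)\le\sum_s\big(1-\max_a\pi_s(a)\big)\le\sum_s\big(1-\|\pi_s\|^2\big)=\operatorname{div}b.\qquad∎$$

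## Appendix C. The Dichotomy and the Traps

*Proof of Theorem 10(1).* The constants $c,C>0$ depend only on $\phi$ and $\rho_0$, and may change from line to line. Expectations without a subscript are over $\theta_t$.

**1. A tree of subsets.** Start with the root $\Omega$. At a node $S$ with $|S|\ge2$, fix a matrix $M$ as in Definition 6. The children of $S$ are the level sets of $M\phi$ on $S$. The affine dimension of the features drops from parent to child, so the depth is at most $d$. The leaves are the singletons.

Write $P_S=p_\theta(S)$ and $h_S=\mathbb E[P_S(1-P_S)]$. Then $h_\Omega=0$.

**2. A vector field for each node.** Fix an internal node $S$, with $\phi^\top M\phi=2a\cdot\phi+a_0$ on $S$. Let
$$\xi=\phi^\top M\phi-2a\cdot\phi-a_0,$$
a function on $\Omega$ that vanishes on $S$. Then
$$\operatorname{tr}(M\Sigma)=\mathbb E_{p_\theta}\xi+2a\cdot m+a_0-m^\top Mm,$$
and the same formula holds for $\Sigma_A$, with $\nu_\theta$ and $m_A$. Subtracting, and using $m_A=m+g$,
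$$\operatorname{div}(Mg)=\mathbb E_{\nu_\theta}\xi-\mathbb E_{p_\theta}\xi-2(Mm-a)\cdot g-g^\top Mg .$$
So the field $z=Mm-a+\frac N2Mg$ satisfies $\|z\|\le CN$ and
$$\operatorname{div}z+Nz\cdot g=\operatorname{tr}(M\Sigma)+\tfrac{N(N-1)}2g^\top Mg+\tfrac N2\big(\mathbb E_{\nu_\theta}\xi-\mathbb E_{p_\theta}\xi\big).$$
The last parenthesis is always at most $C$ in absolute value. Where $F>\rho/2$, it is at most $C(1-P_S)$, because $\xi$ vanishes on $S$.

Apply (7) to $v=P_Sz$. Its divergence has the additional term $z\cdot\nabla P_S$, and $\|\nabla P_S\|\le2P_S(1-P_S)$ by (1). Dropping the nonnegative term in $g^\top Mg$ and using Lemma 12, we obtain
$$\mathbb E[P_S\operatorname{tr}(M\Sigma)]\le CN(h_S+\varepsilon_t+\zeta). \tag{10}$$

**3. Descending the tree.** Let $S'$ be a child of $S$. If $x\in S'$ and $y\in S\setminus S'$, then $M(\phi(x)-\phi(y))\ne0$. Since $M\succeq0$, this implies $(\phi(x)-\phi(y))^\top M(\phi(x)-\phi(y))\ge c$. Hence $\operatorname{tr}(M\Sigma)\ge cP_{S'}(P_S-P_{S'})$. Moreover,
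$$P_{S'}(1-P_{S'})\le P_S\,P_{S'}(P_S-P_{S'})+2P_S(1-P_S).$$
Together with (10), these give $h_{S'}\le CN(h_S+\varepsilon_t+\zeta)$. By induction, every leaf has $h_{\{x\}}\le CN^d(\varepsilon_t+\zeta)$.

Since $F(1-F)\le\sum_xp_\theta(x)(1-p_\theta(x))$, Lemma 12 yields
$$\mathbb E[1-F]\le\zeta+\tfrac2\rho\,\mathbb E[F(1-F)]\le CN^d(\varepsilon_t+\zeta).$$
For large $N$ and $\sigma\le2^{N/(4d)}$, we have $\zeta\le2^{-N/2}$ and $D\le CN$. For $t\ge N^{4d+10}$, inequality (6) gives $k_t\le CN^{-2d-3}$. With $\sigma\ge N^{d+2}$, it follows that $\varepsilon_t\le CN^{-d-1}$, which completes the proof. ∎

All our lower bounds come from one lemma.

**Lemma 14 (Trap).** *Consider a log-linear model with $\Sigma(0)\succ0$. Suppose that at parameter $\theta$, the batch is drawn i.i.d. from a distribution on the support with feature mean $\tilde m(\theta)$. Assume that $\tilde m$ is $C^1$, that $\tilde m(0)=m(0)$, and that $J=\nabla\tilde m(0)$ is symmetric with $0\preceq J\prec\Sigma(0)$.*

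*Then for every neighborhood of $0$ there are $c,C>0$ such that the process leaves it within $t$ rounds with probability at most $Cte^{-cN}$. This holds for posterior sampling, uniformly in $\sigma\ge1$, and for maximum likelihood retraining.*

*Proof.* The mean map $m$ is a diffeomorphism onto an open set. So $\Phi=m^{-1}\circ\tilde m$ is defined near $0$ and fixes $0$. Its derivative there is $\Sigma(0)^{-1}J$. This is self-adjoint for the inner product given by $\Sigma(0)$, with spectrum in $[0,1)$. Hence there is $\lambda\in(0,1)$ such that $\Phi(U)\subseteq\lambda U$ for every sufficiently small closed ball $U$ about $0$ in that inner product.

Fix such a ball inside the given neighborhood, and fix $\lambda'\in(\lambda,1)$. The compact set $\tilde m(U)$ lies in the interior of $m(\lambda'U)$. Suppose that the current parameter is in $U$. By Hoeffding's inequality, the mean feature of the batch equals $m(\hat\theta)$ for some $\hat\theta\in\lambda'U$, except with probability $Ce^{-cN}$. This $\hat\theta$ is the maximum likelihood estimate.

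The posterior density is then proportional to
$$\exp\big(-\|\theta\|^2/(2\sigma^2)-N\,\Psi(\theta)\big),\qquad \Psi(\theta)=\mathrm{KL}(p_{\hat\theta}\|p_\theta).$$
The function $\Psi$ is convex and vanishes only at $\hat\theta$. By compactness, $\Psi\ge c_1>0$ on $\partial U$, uniformly in $\hat\theta\in\lambda'U$. Convexity along rays from $\hat\theta$ gives
$$\Psi(\theta)\ge c_1\max\Big\{1,\frac{\|\theta-\hat\theta\|}{\operatorname{diam}U}\Big\}\qquad\text{for }\theta\notin U .$$
So the unnormalized mass outside $U$ is at most $Ce^{-(N-1)c_1}$.

On a ball of fixed radius about $\hat\theta$, we have $\Psi\le c_1/2$, and the Gaussian factor is bounded below because $\sigma\ge1$. The total unnormalized mass is therefore at least $c\,e^{-Nc_1/2}$. Thus each round leaves $U$ with exponentially small probability, and a union bound finishes the proof. ∎

*Proof of Theorem 10(2).* Let $S$ have at least two elements and not be inscribed. We will choose a base distribution supported in $S$. The model then depends only on the orthogonal projection of $\theta$ onto the direction space of the affine hull of $\phi(S)$. The prior is isotropic, so this projection is again a self-training process. We may therefore assume that $\phi(S)$ affinely spans the parameter space.

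Consider the linear space of symmetric matrices
$$\mathcal L=\Big\{\sum_{x\in S}\lambda_x\phi(x)\phi(x)^\top:\ \sum_{x\in S}\lambda_x=0,\ \sum_{x\in S}\lambda_x\phi(x)=0\Big\}.$$
Its orthogonal complement consists of those $M$ for which $\phi^\top M\phi$ is affine in $\phi$ on $S$. Suppose that $\mathcal L$ missed the open cone of positive definite matrices. Separation would give a nonzero $M\succeq0$ in $\mathcal L^\perp$. As $\phi(S)$ affinely spans, $M\phi$ would be nonconstant on $S$, and $S$ would be inscribed. Hence some admissible $\lambda$ gives a positive definite matrix.

Rescale so that $\lambda=\mu^+-\mu^-$, where $\mu^\pm$ are probability distributions with disjoint supports. They have the same feature mean, and their covariances satisfy $\Sigma^+\succ\Sigma^-$. Take $p_0=(\mu^++\mu^-)/2$ and $A=\operatorname{supp}\mu^-$. At $\theta=0$,
$$F=\tfrac12,\qquad m_A=m,\qquad \Sigma_A=\Sigma^-\prec\tfrac12(\Sigma^++\Sigma^-)=\Sigma .$$
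By (1), $\theta=0$ is a strict local maximum of $F$. Apply Lemma 14 with $\tilde m=m_A$ and $J=\Sigma_A(0)$, on a neighborhood where $F\le1/2$. ∎

*Proof of Proposition 11.* Choose an even $n$ with $\beta n<n-1$. Let $\Omega=\{\pm1\}^n$ with uniform base distribution, let $\phi(x)=x/\sqrt n$, and let $A=\{x:\sum_ix_i=0\}$. The $\beta$-meritocratic distribution at $\theta$ is $\nu_{\beta\theta}$, so $\tilde m(\theta)=m_A(\beta\theta)$. At $\theta=0$ both means vanish, and
$$J=\beta\Sigma_A=\frac{\beta}{n-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}n\Big)\prec\frac1nI=\Sigma .$$
Since $F(0)\le1/2$, we have $F\le2/3$ near $0$. Lemma 14 applies. ∎
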